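# The Collision Complexity of Multi-Agent Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much coordination a team needs in order to learn a Lipschitz reward function on $[0,1]^d$ at the centralized rate $\tilde O(T^{(d+1)/(d+2)})$, when players within distance $\rho$ collide. With finitely many arms, the optimal dependence on $T$ is attainable with no collisions and no communication. Recent work on continuous domains likewise aims for a coordination cost independent of $T$. We prove that this is impossible against the best collision-free placement. In every dimension, already for a fixed team of $O(d)$ players, the optimal rate requires $\tilde\Theta(T^{d/(d+2)})$ collisions or communicated bits, even with unlimited shared randomness. We also give a protocol for every smaller budget: dividing the budget by $A$ multiplies the regret by $A^{1/(2d^2+7d+4)}$. Up to logarithms, this trade-off is optimal at every budget in the worst case over collision geometries. For distance-threshold collisions with $d\ge2$, it is optimal over a polynomial range of budgets.

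## 1 INTRODUCTION

Robots surveying a field and radios sharing a band must learn where to go while keeping out of each other's way. Multi-player bandits model this by giving colliding players no reward. Collisions also carry information, and many algorithms cause them on purpose in order to exchange statistics (Boursier and Perchet, 2019). A basic question is whether this interaction is necessary. With finitely many arms it is not: labelled players with shared randomness achieve regret $\tilde O(\sqrt T)$ and, with high probability, never collide (Bubeck, Budzinski and Sellke, 2021).

Chakraborty, Rege, Monteleoni and Chen (2026) took the problem to continuous domains with the aim of separating coordination from learning. Their players pay a one-time cost to occupy distinct regions and then learn alone. For distance-threshold collisions, their benchmark is the best assignment to a fixed family of safe balls. Rege, Chakraborty and Chen (2026) showed that such a restriction can cause linear regret against the best legal placement. They attained the optimal rate against that placement with a protocol that synchronizes up to $\tilde O(T^{d/(d+2)})$ times through deliberate collisions. This leaves open whether the optimal rate and a small coordination cost can be had together.

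Counting the information that must be sent does not settle the question. Every player can sample the whole reward function, so in principle nothing has to be sent. The difficulty is agreement. To explore a point cheaply, the team must adopt a near-optimal placement containing it, and the players must choose the same placements from independent noisy data.

We resolve the question and measure the cost of agreement. Write

$$
b_*=T^{\frac d{d+2}},\qquad D=2d^2+7d+4,\qquad 
\Phi(b)=T^{\frac{d+1}{d+2}}\Big(\frac{b_*}{b}\Big)^{1/D}\quad(1\le b\le b_*). \tag{1}
$$

First, we show that under distance-threshold collisions the optimal rate requires $\tilde\Omega(b_*)$ collisions or bits, for $N\ge2$ players on the line and $N\ge10d+1$ players when $d\ge2$. Every protocol with bounded or polylogarithmic coordination cost therefore loses a power of $T$. Second, for every collision geometry we give a protocol with $\tilde O(b)$ expected collisions and regret $\tilde O(\Phi(b))$, with no gap assumption. Third, we prove that $\Phi$ is optimal, at all budgets for a fixed two-player geometry and over a polynomial range of budgets for distance-threshold collisions with $d\ge2$. To our knowledge, these are the first results in which players with a common stochastic reward function need polynomially many collisions or bits to reach the minimax rate.

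## 2 PRELIMINARIES

### 2.1 Lipschitz Bandits

A single learner looking for an $\varepsilon$-optimal point may have to inspect $\varepsilon^{-d}$ locations about $\varepsilon^{-2}$ times each. The rate $T^{(d+1)/(d+2)}$ is attained because coarse estimates rule out poor regions first, so each fine sample costs only $\tilde O(\varepsilon)$ regret (Kleinberg, Slivkins and Upfal, 2019). If regions are ruled out only down to a coarser scale $s$, each fine sample may cost $s$. Our results determine how small a team can make $s$ with a given budget.

### 2.2 Notation

We put $\ell=\log T$ and assume $T\ge3$. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on $d,N,L$ and, in lower bounds, on $\rho$. They never depend on $T$ or $b$. A tilde hides powers of $\ell$.

## 3 PROBLEM SETUP AND BENCHMARKS

### 3.1 Actions, Rewards, and Collisions

There are $N\ge2$ players and an unknown $L$-Lipschitz function $\mu:\mathcal X\to[0,1]$ on $\mathcal X=[0,1]^d$. A *collision geometry* is a reflexive, symmetric Borel relation on $\mathcal X$ that says which pairs of points collide. In each round, every player picks a point. A player whose point collides with another player's observes $\bot$ and earns zero. Any other player at $x$ earns and privately observes an independent reward in $[0,1]$ with mean $\mu(x)$. The players know $N,d,L,T$ and the geometry.

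Two geometries appear in our lower bounds.

- In the **distance-threshold geometry**, $x$ and $y$ collide when $\|x-y\|_2\le\rho$.
- In the **antipodal geometry**, $N=2$, and $x$ and $y$ collide unless $x-y\equiv(\frac12,\dots,\frac12)\pmod 1$. This is the limit of the distance-threshold model on the torus as $\rho$ rises to the diameter.

### 3.2 Regret and Coordination Cost

Let $\mathcal F\subset\mathcal X^N$ be the set of collision-free placements, assumed nonempty. Put $\mu(z)=\sum_i\mu(z_i)$ and $\mathrm{OPT}(\mu)=\sup_{z\in\mathcal F}\mu(z)$. The *gap* of a joint action is $\mathrm{OPT}(\mu)$ minus its expected total reward. The *regret* is the expected sum of the gaps over $T$ rounds.

The *coordination cost* is the expected number of rounds with a collision. In lower bounds we also let any player broadcast bits between rounds, and each bit adds one to the cost. The regret and cost of a protocol are their suprema over instances.

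Our protocol works for anonymous players with private randomness and no broadcast channel. Our lower bounds allow labelled players, unlimited shared randomness, and unlimited memory and computation. They use only Bernoulli rewards.

## 4 A MULTI-PHASE PROTOCOL FOR EVERY BUDGET

Given $b\in[1,b_*]$, define a fine scale $\varepsilon$ and a coarse scale $s$ by

$$
\varepsilon=\Phi(b)/T,\qquad s=T\varepsilon^{d+3}=T^{-(d+2)/D}\,b^{-(d+3)/D}. \tag{2}
$$

Substitution gives

$$
T^{-\frac1{d+2}}\le\varepsilon\le s\le1,\qquad 
s\,\varepsilon^{-(d+2)}=\frac{s^{-(2d+1)}}b=T\varepsilon=\Phi(b). \tag{3}
$$

The protocol has a short initialization and three phases.

- **PHASE 0: RANKS.** The players obtain distinct ranks by Musical Chairs. The player of rank 1, the *leader*, can then send bits through collisions.
- **PHASE I: COMMON ELIMINATION.** At scales $1,\frac12,\dots,s$, every player estimates $\mu$ independently. The players agree on one estimate and use it to discard poor placements.
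- **PHASE II: FINE SEARCH.** The team cycles through surviving placements while the leader estimates $\mu$ at scale $\varepsilon$.
- **PHASE III: COMMITMENT.** The leader announces a placement, which the team plays until the end.

Sending the last estimate of Phase I explicitly would take about $s^{-d}$ bits. Instead, the players sample more than elimination requires, so that their estimates are very close. They then agree on a randomly perturbed copy of the leader's estimate, using the correlated sampling method of Braverman and Rao (2014).

**Lemma 4.1 (Agreement).** *Let $\mathcal G\subset\mathbb R^K$ be finite, and let $w>0$, $b\ge1$ and $\delta\in(0,\frac12]$. Player $j$ holds $a_j\in\mathcal G$. Using private randomness, the leader can send everyone one message of fixed length $O(b+\log(N/\delta)+\log\log(3|\mathcal G|))$ with the following guarantee. If $\|a_j-a_1\|_2^2\le4bw^2$ for all $j$, then with probability at least $1-\delta$ all players output the same vector $\nu$, and*

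$$\|\nu-a_1\|_\infty\le w\sqrt{2\log(8NK/\delta)}.$$

## 5 END-TO-END GUARANTEE

The three phases incur regret of order $s^{-(2d+1)}/b$, $s\varepsilon^{-(d+2)}$ and $T\varepsilon$, up to logarithms. By (3), these are balanced.

**Theorem 5.1 (Regret Under a Collision Budget).** *For every collision geometry and every $b\in[1,b_*]$, the protocol has regret $O(\Phi(b)\,\ell^{3/2})$ and coordination cost $O((b+\ell)\ell)$.*

Appendix B gives the full protocol and proves both statements.

## 6 A LOWER BOUND ON COORDINATION

We first isolate the feature of a geometry that forces coordination. There should be many small regions, each of which can be explored cheaply only if the team adopts a matching formation. The formation should remain recognizable when any one player is removed.

**Definition 6.1 (Lock).** Fix a constant $\lambda>0$. An $(M,s,\kappa)$-*lock*, with $M\ge1$ and $\kappa\in(0,\infty]$, consists of:

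- disjoint closed balls $B_0,\dots,B_M\subset\mathcal X$ of radius $s$;
- an $(L/2)$-Lipschitz function $\mu_0$ with $|\mu_0-\frac12|\le\frac1{8N}$;
- measurable *decoders* $\chi_i:\mathcal X^{N-1}\to\{0,\dots,M\}$, one for each player.

A joint action $z$ *selects* $v$ if $z\in\mathcal F$ and $\chi_i(z_{-i})=v$ for all $i$, where $z_{-i}$ omits player $i$. With $\Delta_0(z)=\mathrm{OPT}(\mu_0)-\mu_0(z)$, we require:

- **(L1)** Every point of every ball is a coordinate of some $z\in\mathcal F$ with $\Delta_0(z)=0$.
- **(L2)** Any two points of $\bigcup_vB_v$ collide.
- **(L3)** If $z\in\mathcal F$ has a coordinate in $B_v$ and does not select $v$, then $\Delta_0(z)\ge\lambda s$.
- **(L4)** If $z\in\mathcal F$ selects nothing, then $\Delta_0(z)\ge\kappa$.

**Proposition 6.2 (Locks Force Coordination).** *There is $c=c(d,N,L,\lambda)>0$ with the following property. Suppose the geometry admits an $(M,s,\kappa)$-lock, $b\ge1$, and $T^{-1/2}\le\varepsilon\le s\le c$. Put*

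$$
\bar n=s^d\varepsilon^{-(d+2)},\qquad 
\bar w=\min\Big\{s,\ \Big(\frac{M}{b\bar n\ell}\Big)^{1/2},\ \Big(\frac{\kappa\min\{\kappa,s\}}{\bar n\ell}\Big)^{1/4}\Big\}.
$$

*Then every protocol with coordination cost at most $b$ has regret at least $c\min\{\varepsilon T,\ M\bar n\bar w\}$.*

The proof, in Appendix C, raises each ball by an unknown height. A good protocol must search the high balls and avoid the low ones, so its schedule is sensitive to all $M$ heights. This sensitivity equals a correlation between the schedule and the reward noise. But the schedule can be read from the players other than $i$, and they learn about player $i$'s noise only through collisions and messages. A small budget therefore limits the correlation.

## 7 DISTANCE-THRESHOLD COLLISIONS

A fixed number of players who merely keep their distance can form arbitrarily fine locks.

**Proposition 7.1 (Existence of Locks).** *In each case below, for all sufficiently small $s$ there is an $(M,s,\kappa)$-lock with $M\asymp s^{-d}$ and $\lambda$ independent of $s$.*

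*(a) Distance-threshold collisions with $d\ge2$, an integer $J\ge3$, $N\ge d(3J+1)+1$ and $0<\rho\le\rho_0(d,N)$. Here $\kappa\asymp s^{2/J}$.*

*(b) Distance-threshold collisions with $d=1$, $N\ge2$ and $0<\rho\le\rho_0(N)$. Here $\kappa\asymp s$.*

*(c) The antipodal geometry, with any $d\ge1$. Here $\kappa=\infty$.*

In case (a), one exploring player presses against $d$ zigzag chains of other players. Each chain has $J$ bends, and each bend has a discrete set of good widths. The widths act as the digits of one coordinate of the explorer's position. A bend is formed by two players, and a loss of order $s^{2/J}$ results if they choose different widths. Neighbouring balls thus require very different formations. Appendix D gives the construction.

## 8 THE MINIMAX TRADE-OFF

For $J\ge3$, let $\alpha=1-2/J$ and

$$
\gamma_J=\frac{(d+2)(d-\alpha)}{(d+2)^2+\alpha(d+3)}<\frac d{d+2}.
$$

**Theorem 8.1 (Lower Bound).** *Let $T$ be sufficiently large and $b\in[1,b_*]$. In the three cases of Proposition 7.1, every protocol with coordination cost at most $b$ has regret at least*

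*(a) $c\,\Phi(b)/\sqrt\ell$, provided $b\ge T^{\gamma_J}$;*

*(b) $c\,T^{2/3}(b_*/b)^{1/31}/\sqrt\ell$;*

*(c) $c\,\Phi(b)/\sqrt\ell$.*

Parts (a) and (c) match Theorem 5.1 up to logarithmic factors in regret and cost. A budget below $T^{\gamma_J}$ inherits the bound in (a) at $b=T^{\gamma_J}$.

**Corollary 8.2 (Collision Complexity).** *Consider distance-threshold collisions with $0<\rho\le\rho_0$, and either $d=1$ and $N\ge2$, or $d\ge2$ and $N\ge10d+1$. The least coordination cost at which regret $\tilde O(T^{(d+1)/(d+2)})$ is attainable is*

$$\tilde\Theta\big(T^{d/(d+2)}\big).$$

*For every $\zeta>0$ there is $\zeta'>0$ such that cost $O(T^{d/(d+2)-\zeta})$ forces regret $\Omega(T^{(d+1)/(d+2)+\zeta'})$.*

**Example 8.3 (The Plane).** For $d=2$ the centralized rate is $T^{3/4}$, and reaching it takes $\tilde\Theta(\sqrt T)$ collisions. With $21$ players, the minimax regret is $\tilde\Theta(T^{10/13}b^{-1/26})$ for $T^{20/53}\le b\le\sqrt T$. As the team grows, the lower end of this range tends to $T^{4/21}$. With a polylogarithmic budget, the lower bound on the regret exponent tends to $16/21\approx0.762$, while the upper bound is $10/13\approx0.769$.

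## 9 CONCLUSION

When collisions are caused by proximity, coordination cannot be separated from learning. The optimal rate requires $\tilde\Theta(T^{d/(d+2)})$ collisions or bits, and $\Phi$ gives the price of a smaller budget.

Some cases remain open. For distance-threshold collisions, our regret exponents do not match below $T^{\gamma_J}$ when $d\ge2$, or at budgets polynomially below $b_*$ when $d=1$. The lower bound does not cover teams of at most $10d$ players when $d\ge2$. We have not optimized the dependence on $N$, and our protocol is not computationally efficient.

---

# Supplementary Material

## Appendix A: Related Work

Boursier and Perchet (2024) survey multi-player bandits. We use Musical Chairs from Rosenski et al. (2016) and signalling by collisions from Boursier and Perchet (2019). Bubeck and Budzinski (2020) and Bubeck et al. (2021) removed collisions altogether for finitely many arms. Liu and Sellke (2022) showed that the absence of communication limits gap-dependent guarantees in that model. Our separation concerns the minimax rate and persists under polynomial communication.

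The closest work is Chakraborty et al. (2026) and Rege et al. (2026). Our lower bound does not contradict the safe-ball guarantee of the former, whose benchmark is weaker. It shows that the amount of communication in the latter has the optimal order in $T$. Like Rege et al., we attach estimates to cubes but play exact legal points inside them.

Lyu and Huang (2026) find the same threshold $T^{d/(d+2)}$ for the total memory that a single learner carries across batches. They also separate regional information from fine-scale search. In their setting the information must pass through the bottleneck, and a shortfall by a factor $A$ costs $A^{1/(d(d+3))}$. Our players can each collect the information themselves. This makes the exponent smaller and calls for a different lower bound.

Agreement from independent samples is the subject of replicable learning (Impagliazzo et al., 2022). Bun et al. (2023) and Karbasi et al. (2023) use correlated sampling for it. Hopkins et al. (2024) and Deb and Banerjee (2026) prove lower bounds for mean estimation and for bandits. Lemma 4.1 combines Braverman and Rao (2014) with Newman (1991). Our lower bound combines the score identity behind fingerprinting arguments (Bun et al., 2014; Cai et al., 2023) with a martingale form of the selection-bias bound of Russo and Zou (2016).

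## Appendix B: Proofs for the Protocol

### B.1 Agreement (Lemma 4.1)

First allow public randomness. Put $\delta'=\delta/(4N)$ and $h=\log(1/\delta')$, and let $\varphi_a$ be the density of $\mathcal N(a,w^2I)$. Draw a public Poisson process of unit intensity on $\mathbb R^K\times(0,\infty)\times(0,h)$. Give each point $(\nu,u,\tau)$ an independent uniform label of $m=\lceil\log_2(e^{4b}h/\delta'^2)\rceil$ bits.

Among the points with $u\le\varphi_{a_1}(\nu)$, the leader takes the one with the least $\tau$, outputs its $\nu$, and sends its label. Such a point exists with probability $1-\delta'$, and then $\nu$ has density $\varphi_{a_1}$. By the Gaussian tail bound, the stated estimate on $\|\nu-a_1\|_\infty$ fails with probability at most $\delta'$.

Player $j$ lists the points with $u\le e^{4b}\varphi_{a_j}(\nu)/\delta'$ and outputs the $\nu$ of the first listed point with the received label. We have

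$$
\mathbb E_{\nu\sim\varphi_{a_1}}\frac{\varphi_{a_1}(\nu)}{\varphi_{a_j}(\nu)}=e^{\|a_1-a_j\|_2^2/w^2}\le e^{4b}.
$$

By Markov's inequality, the leader's point is missing from the list with probability at most $\delta'$. The list has expected size $e^{4b}h/\delta'$, so another listed point has the same label with probability at most $\delta'$. The total failure probability is at most $2N\delta'=\delta/2$.

Now draw $S=\lceil2\delta^{-2}(N\log|\mathcal G|+1)\rceil$ independent copies of the public randomness. Apply Hoeffding's inequality and a union bound over the at most $|\mathcal G|^N$ admissible inputs. For some outcome, every admissible input fails on at most a $\delta$ fraction of the copies. Fix that outcome as part of the protocol. The leader picks a copy uniformly and sends its index with the label, using $m+\lceil\log_2S\rceil$ bits. $\square$

### B.2 Regret and cost (Theorem 5.1)

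All choices below follow fixed rules known to everyone. The protocol stops if the horizon ends. We bound each phase assuming that no failure has occurred, and account for failures at the end.

**Phase 0.** Fix $z^0\in\mathcal F$. For $\lceil eN\log(NT)\rceil$ rounds, each unseated player picks a uniform coordinate of $z^0$. After a round without a collision, that player stays there and takes its index as a rank. An unseated player succeeds in each round with probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{eN}$. All players therefore have distinct ranks with probability at least $1-1/T$.

To send a bit to rank $j$, the leader plays $z^0_j$ or $z^0_1$ while the others stay in their seats.

**Phase I.** For $k=0,\dots,\bar k=\lceil\log_2(1/s)\rceil$, put $w_k=2^{-k}$ and partition $\mathcal X$ into $K_k=2^{kd}$ cubes of side $w_k$. The players hold a common set $\mathcal F_k\subset\mathcal F$, starting from $\mathcal F_0=\mathcal F$. A cube $E$ is *active* if it contains a coordinate of some placement in $\mathcal F_k$. For each active cube, fix such a placement and such a coordinate $x_E$. Put

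$$
\sigma_k=\frac{w_k}{\sqrt{1+K_k/b}},\qquad n_k=\lceil4\ell/\sigma_k^2\rceil .
$$

For each active $E$ and each player $j$, the team plays the placement of $E$ for $n_k$ rounds, permuted so that $j$ stands at $x_E$. Let $a_j(E)$ be $j$'s empirical mean, rounded to a multiple of $1/n_k$. By Hoeffding's inequality, $|a_j(E)-\mu(x_E)|\le\sigma_k$ except with probability $2T^{-2}$. When all these estimates hold,

$$\|a_j-a_1\|_2^2\le4K_k\sigma_k^2\le4bw_k^2 .$$

Apply Lemma 4.1 with $w=w_k$ and $\delta=T^{-2}$. Since $K_k$ and $n_k$ are polynomial in $T$, the message has $O(b+\ell)$ bits. View the common output as a function $\nu_k$ that is constant on each active cube. On these cubes,

$$|\nu_k-\mu|\le e_k:=w_k\Big(1+L\sqrt d+\sqrt{2\log(8NK_kT^2)}\Big)=O(w_k\sqrt\ell).$$

With $\nu_k(z)=\sum_i\nu_k(z_i)$, define

$$
\mathcal F_{k+1}=\Big\{z\in\mathcal F_k:\ \nu_k(z)\ge\max_{\mathcal F_k}\nu_k-3Ne_k\Big\}.
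$$

Suppose inductively that $\sup_{\mathcal F_k}\mu=\mathrm{OPT}$. Then $|\max_{\mathcal F_k}\nu_k-\mathrm{OPT}|\le Ne_k$. Every placement in $\mathcal F_k$ with gap at most $Ne_k$ survives, so the induction continues. Every survivor has gap at most $5Ne_k$.

Stage $k$ thus has at most $NK_kn_k$ sampling rounds, each with gap $O(w_k\sqrt\ell)$. By (3), their total regret over all stages is

$$
O\Big(\ell^{3/2}\sum_{k\le\bar k}\big(w_k^{-(d+1)}+w_k^{-(2d+1)}/b\big)\Big)=O(\ell^{3/2}\Phi(b)).
$$

**Phase II.** Take dyadic cubes with side in $(\varepsilon/2,\varepsilon]$, and define active cubes and their placements from $\mathcal F_{\bar k+1}$. The team plays each placement for $\lceil\ell/\varepsilon^2\rceil$ rounds, with the leader at $x_E$. Each round has gap $O(s\sqrt\ell)$, so the regret is $O(\ell^{3/2}s\varepsilon^{-(d+2)})$. Each of the leader's estimates is within $\varepsilon$ of $\mu(x_E)$ except with probability $2T^{-2}$.

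**Phase III.** The leader maximizes the estimated value over $\mathcal F_{\bar k+1}$ and sends the indices of the $N$ cubes used, which takes $O(\ell)$ bits. The team plays a fixed member of $\mathcal F_{\bar k+1}$ with coordinates in those cubes. Its gap is at most $2N(1+L\sqrt d)\varepsilon$.

**Totals.** Collisions occur only during seating and signalling. These take $O((b+\ell)\ell)$ rounds, and their regret is within the claimed bound because $b\le b_*\le\Phi(b)$. There are $O(T)$ estimates and $O(\ell)$ uses of Lemma 4.1, so the total failure probability is $O(1/T)$. Failures add $O(1)$ to both the regret and the cost. $\square$

## Appendix C: Proof of Proposition 6.2

### C.1 The instances

Put $w=c_1\bar w$, where $c_1\le\min\{1,\lambda,L/8\}$ is a small constant fixed at the end. Let $o_v$ be the centre of $B_v$, and set

$$\phi_v(x)=\min\{1,\ 2(1-\|x-o_v\|_2/s)_+\}.$$

For $\theta\in[0,w]^M$, with $\theta_0=w$, consider Bernoulli rewards with mean

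$$\mu_\theta=\mu_0+\sum_{v=0}^M\theta_v\phi_v .$$

Inside each set $\{\phi_v=1\}$, choose the same number $k\asymp(s/\varepsilon)^d$ of disjoint *test balls* of radius $\varepsilon/4$. For a test ball with centre $y$, define the bump $\psi(x)=\beta(\varepsilon/4-\|x-y\|_2)_+$, where $\beta=\min\{1,L/4\}$. Put

$$m_0=\lfloor1/(2\varepsilon^2)\rfloor\le T/2,\qquad n=km_0\asymp\bar n .$$

For small $s$, all functions $\mu_\theta$ and $\mu_\theta+\psi$ are $L$-Lipschitz and lie within $\frac1{4N}$ of $\frac12$. A collision removes at least two rewards, so it has gap at least $\frac12\ge\lambda s$. In particular, all gaps are nonnegative.

By (L1) and (L2), $\mathrm{OPT}(\mu_\theta)=\mathrm{OPT}(\mu_0)+w$, and every $z\in\mathcal F$ has gap at least $\Delta_0(z)$ under $\mu_\theta$. Moreover,

$$\text{an action that selects }v\text{ has gap at least }w-\theta_v. \tag{4}$$

Indeed, if it has a coordinate in another ball, (L3) gives a gap of at least $\lambda s\ge w$. Otherwise the perturbation adds at most $\theta_v$ to its value.

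Suppose, for a contradiction, that a protocol has cost at most $b$ and regret

$$R\le\min\{\beta\varepsilon T/64,\ wMn/24\}. \tag{5}$$

A *sample* is an observation by a player who does not collide. By (L2), each round has at most one sample in $\bigcup_vB_v$. For $1\le v\le M$, let $H_v$ count the rounds that select $v$. Let $V_v$ count the samples in $B_v$ during all other rounds. Define

$$Z_v=\min\{1,H_v/n\},\qquad F_v(\theta)=\mathbb E_\theta Z_v .$$

By (L3), for every $\theta$,

$$V:=\sum_v\mathbb E_\theta V_v\le\frac R{\lambda s}\le\frac Rw\le Mn. \tag{6}$$

### C.2 Low regret makes the schedule sensitive

**Lemma C.1.** *There are $\theta$ and $\mathcal I\subset\{1,\dots,M\}$ with $\sum_{v\in\mathcal I}\partial_vF_v(\theta)\ge M/(12w)$.*

*Proof.* Fix $\theta$ with $\theta_v=w$, and a test ball in $B_v$. Under $\mu_\theta+\psi$, every round without a sample in the test ball has gap at least $\beta\varepsilon/4$. By (5) and Markov's inequality, the test ball receives at least $T/2\ge m_0$ samples with probability at least $\frac78$.

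Stop the interaction at the $m_0$-th such sample, or at time $T$. The instances $\mu_\theta$ and $\mu_\theta+\psi$ differ only on the test ball, and their means lie in $[\frac38,\frac58]$. By the chain rule, the divergence between the stopped histories is at most

$$m_0\cdot\tfrac{64}{15}(\varepsilon/4)^2\le\tfrac2{15}.$$

By Pinsker's inequality, the test ball also receives $m_0$ samples under $\mu_\theta$ with probability at least $\frac12$. The ball $B_v$ receives at most $H_v+V_v$ samples. Summing over its test balls gives $\mathbb E_\theta\min\{n,H_v+V_v\}\ge n/2$, and hence

$$F_v(\theta)\ge\tfrac12-\mathbb E_\theta V_v/n\qquad\text{whenever }\theta_v=w. \tag{7}$$

Now draw $\theta_1,\dots,\theta_M$ independently. Each is $0$, $w$, or uniform on $(0,w)$, with probability $\frac13$ each. By (6) and (7) for the first sum, and by (4) for the second,

$$
\sum_v\mathbb E[F_v\mid\theta_v=w]\ge\frac M2-\frac{3R}{wn},\qquad 
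\sum_v\mathbb E[F_v\mid\theta_v=0]\le\frac{3R}{wn}.
$$

By (5), the difference of these sums is at least $M/4$. Each $F_v$ is a polynomial in $\theta$, as explained below. By the fundamental theorem of calculus, the difference equals

$$3w\,\mathbb E\sum_{v:\,0<\theta_v<w}\partial_vF_v(\theta).$$

Some $\theta$ attains at least the average. $\square$

### C.3 A small budget limits sensitivity

**Lemma C.2.** *For every $\theta$ and $\mathcal I$,*

$$
\sum_{v\in\mathcal I}\partial_vF_v(\theta)\le 
C\Big(\sqrt{b\ell Mn}+\frac R\kappa\sqrt{\frac\ell n}+\frac R{\sqrt{s\kappa n}}+\frac MT\Big).
$$

*Proof.* Fix $\theta$. Sums over $v$ in this proof range over $\mathcal I$. Generate player $i$'s reward at $x$ in round $t$ as $\mathbf 1\{\omega_{i,t}\le\mu_\theta(x)\}$, using independent uniform variables $\omega_{i,t}$.

**The score identity.** Give a sample $Y$ at $x\in B_v$ the score

$$\phi_v(x)\,\frac{Y-\mu_\theta(x)}{\mu_\theta(x)(1-\mu_\theta(x))}.$$

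It has conditional mean zero and absolute value at most $3$. Let $S^i_v$ be the sum of the scores of player $i$'s samples in $B_v$, up to and including the $n$-th round that selects $v$. If there is no such round, sum up to time $T$.

Given the players' random seeds, a run is determined by at most $NT$ reward bits. Its probability is a product of factors $\mu_\theta(x)$ and $1-\mu_\theta(x)$. So $F_v$ is a polynomial, and $\partial_vF_v$ is the expectation of $Z_v$ times the sum of all scores in $B_v$. After the $n$-th round that selects $v$, the value of $Z_v$ is fixed, so later scores contribute zero. Therefore

$$\partial_vF_v(\theta)=\sum_{i=1}^N\mathbb E[Z_vS^i_v]. \tag{8}$$

Fix $i$. Let $H^i_v$ count the rounds in which $\chi_i$ outputs $v$, and put $Z^i_v=\min\{1,H^i_v/n\}$. We split $Z_v=Z_v^i-(Z^i_v-Z_v)$ and bound the two contributions to (8).

**The schedule read from the other players.** Let $\Pi$ be the transcript that lists, in order, every collision round with its set of colliding players, and every broadcast bit with its round and sender. It is a word over an alphabet of size $a\le T(2^N+2N)$, and its expected length is at most $b$. The weights $q(\pi)=(a+1)^{-(|\pi|+1)}$ sum to one over all words, and

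$$\mathcal H:=\mathbb E\log\frac1{q(\Pi)}\le Cb\ell .$$

Let $\Omega$ consist of all random seeds and all $\omega_{j,t}$ with $j\ne i$. By induction on time, $\Omega$ and $\Pi$ determine the observations and actions of every player other than $i$. So $Z^i_v=f_v(\Omega,\Pi)$ for functions $f_v$ with values in $[0,1]$, defined on all words.

Reveal $\Omega$ at time zero and $\omega_{i,t}$ in round $t$. In this filtration the joint actions are predictable, and player $i$'s scores are martingale differences. Let $m$ be the total number of terms in the sums $S^i_v$. By (6), $\mathbb Em\le Mn+V\le2Mn$. For each fixed word $\pi$ and each $y>0$, Hoeffding's lemma gives

$$
\mathbb E\exp\Big(y\sum_vf_v(\Omega,\pi)S^i_v-\tfrac92y^2m\Big)\le1 .
$$

Multiply by $q(\pi)$, sum over $\pi$, and keep only the term $\pi=\Pi$ inside the expectation. Jensen's inequality then gives $y\,\mathbb E\sum_vZ^i_vS^i_v\le\mathcal H+9y^2Mn$. Optimizing $y$,

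$$\mathbb E\sum_vZ^i_vS^i_v\le6\sqrt{\mathcal HMn}\le C\sqrt{b\ell Mn}. \tag{9}$$

**Decoding errors.** Put $X_v=Z^i_v-Z_v\in[0,1]$. Only rounds that select nothing contribute to $H^i_v-H_v$, and each contributes for at most one $v$. By (L4), such a round either has a collision or has gap at least $\kappa$. Hence

$$
\xi:=\mathbb E\sum_vX_v\le\min\Big\{M,\ \frac bn+\frac R{\kappa n}\Big\}\le\sqrt{\frac{bM}n}+\frac R{\kappa n}. \tag{10}
$$

Write $S^i_v=U_v+W_v$, where $U_v$ collects the rounds that select $v$ and $W_v$ collects the rest. Both are martingale sums.

The sum $U_v$ has at most $n$ terms, so the Azuma–Hoeffding bound gives $\Pr(|U_v|>6\sqrt{n\ell})\le2T^{-2}$. Also $|U_v|\le3T$. By (10),

$$
\mathbb E\sum_vX_v|U_v|\le6\sqrt{n\ell}\,\xi+\frac{6M}T
\le6\sqrt{b\ell M}+\frac{6R}\kappa\sqrt{\frac\ell n}+\frac{6M}T. \tag{11}
$$

Finally, $\sum_v\mathbb EW_v^2\le9V$ and $X_v^2\le X_v$. Cauchy–Schwarz, (6) and (10) give

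$$
\mathbb E\sum_vX_v|W_v|\le3\sqrt{\xi V}\le3\sqrt{bM}+\frac{3R}{\sqrt{\lambda s\kappa n}}. \tag{12}
$$

Add (9), (11) and (12), and sum over $i$ in (8). $\square$

### C.4 Combining the lemmas

Combine Lemmas C.1 and C.2, multiply by $w/M$, and use $R\le wMn$:

$$
\frac1{12}\le C\Big(w\sqrt{\frac{b\ell n}M}+w^2\sqrt{\frac{n\ell}{\kappa\min\{\kappa,s\}}}+w\Big).
$$

Since $n\asymp\bar n$ and $w=c_1\bar w$, the right side is $O(c_1)$. This is a contradiction when $c_1$ is small. So (5) fails, which proves the proposition. $\square$

## Appendix D: Construction of Locks (Proposition 7.1)

For parts (a) and (b), we work in $\mathbb R^d$ with collision distance $1$ and rescale in D.4. Each construction has a large integer parameter $Q$ and a small unit $\sigma$. No constant depends on $Q$.

### D.1 Two common ingredients

**A staircase.** Let $G:\mathbb R\to\mathbb R$ equal $p$ on $[p-\sigma/2,p]$ for each $p\in\sigma\mathbb Z$, and be linear in between. It is nondecreasing and $2$-Lipschitz, and $y\le G(y)\le y+\sigma/2$.

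**Stations.** We will choose a constant $h\le1/50$ and $N$ compact sets called *stations*. Each lies within $2h$ of a nominal point, and the nominal points are at least $1$ apart. On the union $\mathcal S$ of the stations, we will define a continuous function $f$ with $|f|\le d$. Put

$$\Gamma=Nd+1,\qquad \Lambda=\max\{(\Gamma+d)/h,\ 16d+12\},$$

$$
\tilde\mu(x)=\max\Big\{-\Gamma,\ \max_{y\in\mathcal S}\big(f(y)-\Lambda\|x-y\|_2\big)\Big\}.
$$

This function is bounded and $\Lambda$-Lipschitz, and $\tilde\mu\ge f$ on $\mathcal S$. If $\tilde\mu(x)>-\Gamma$, call the lexicographically first maximizer $y$ the *foot* of $x$. It lies within $h$ of $x$.

A placement in which some player has no foot has value at most $-1$. Call every other collision-free placement *regular*. Two players with feet in the same station are within $6h<1$ and collide. So a regular placement has exactly one foot in each station. We write $r$ for the sum of the distances from the players to their feet.

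### D.2 Zigzag chains (part (a))

**The explorer.** The first station is the ball $S_*$ of radius $h$ about the origin. The player whose foot lies there is the *explorer*. Define

$$
\xi_k(x)=x_k+\Big(1-\sum_{l\ne k}x_l^2\Big)^{1/2}-1,\qquad k=1,\dots,d .
$$

For $x$ near $0$ and $\tau$ near $1$, the point $\tau e_k$ is more than $1$ away from $x$ exactly when $\tau>1+\xi_k(x)$. The map $\xi$ fixes $0$, and its derivative there is the identity. Choose $h$ so that $\xi$ is $2$-bi-Lipschitz on the ball of radius $2h$. Choose a small constant $\eta\le h/4$ so that the image of the ball of radius $h/2$ contains $[-\eta,2J\eta]^d$. On $S_*$, put $f(x)=\sum_kG(\xi_k(x))$.

**Digits.** Put $\sigma=\eta Q^{-J}$ and

$$\delta_j=\sigma(Q^{J-1}+Q^{j-1})\quad(1\le j<J),\qquad \delta_J=\sigma Q^{J-1}.$$

For a string $m\in\{0,\dots,Q-1\}^J$, let $p(m)=\sum_jm_j\delta_j\in[0,2J\eta]$. Dividing the integer $p(m)/\sigma$ by $Q^{J-1}$ gives quotient $\sum_jm_j$ and remainder $\sum_{j<J}m_jQ^{j-1}$. These determine $m$. So the numbers $p(m)$ are distinct multiples of $\sigma$.

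**Bends.** Let $g(u)=2\sqrt{1-u^2}+\sqrt{1-4u^2}$. On $[0.1,0.2]$ we have $0.6\le-g'\le1.3$. For $1\le j\le J$ and $0\le i<Q$, define a width $u_{j,i}$ by

$$g(u_{j,i})=g(0.1)-i\delta_j .$$

Then $u_{j,i}\in[0.1,\,0.1+4\eta]$, and $|u_{j,i}-u_{j,i'}|\ge\eta/(2Q)$ for $i\ne i'$. The function $\sqrt{1-y^2}$ has second derivative at most $-1$. Applying this at the midpoint of $2u$ and $2u'$ gives

$$
\sqrt{1-u^2}+\sqrt{1-(u+u')^2}+\sqrt{1-u'^2}\ \ge\ \frac{g(u)+g(u')}2+\frac{(u-u')^2}2 . \tag{13}
$$

**Chains.** Chain $k$ lies in the plane with longitudinal direction $e_k$ and lateral direction $e_{k+1}$, with indices modulo $d$. It has stations $0,\dots,3J$. Their nominal lateral coordinates are $0,\ 0.1,\ -0.1,\ 0,\ 0.1,\ -0.1,\dots,0$. Their nominal longitudinal coordinates $1=\tau_0<\dots<\tau_{3J}$ are chosen so that consecutive nominal points are exactly $1$ apart. Thus $\tau_{3J}=1+Jg(0.1)$.

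A *lane* of station $t$ is a segment with longitudinal range $[\tau_t-h,\tau_t+h]$ and a fixed lateral coordinate.

- For $0\le j<J$, station $3j$ is a single lane at lateral coordinate $0$, with $f=0$.
- For $1\le j\le J$, stations $3j-2$ and $3j-1$ form *bend* $j$. They have lanes at $u_{j,i}$ and at $-u_{j,i}$ respectively, for $0\le i<Q$. On lane $i$ of either station, $f=-i\delta_j/2$.
- Station $3J$ is the single point $\tau_{3J}e_k$, with $f=0$.

This gives $d(3J+1)+1$ stations. If $N$ is larger, add single points with $f=0$, at least $2$ from each other and from all other nominal points.

Regard $S_*$ as preceding station $0$ in every chain. Nonconsecutive nominal points of one chain are more than $1.9$ apart. Nominal points of different chains $k,l$ differ by at least $0.9$ in both coordinates $k$ and $l$, so they are more than $1.27$ apart. Hence points of two distinct stations can collide only if the stations are consecutive.

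**Balls and (L1).** Index the balls by the $Q^{Jd}$ tuples $v=(v_1,\dots,v_d)$ of strings. Let $B_v$ have radius $\sigma/10$ and centre $\xi^{-1}\big((p(v_k)-\sigma/4)_k\big)$. Then $B_v\subset S_*$, which gives (L2), and

$$p(v_k)-\sigma/2<\xi_k(x)<p(v_k)\qquad\text{for }x\in B_v. \tag{14}$$

In particular, the balls are disjoint.

Given $x\in B_v$, put both players of bend $j$ in chain $k$ on the lane given by the $j$-th digit of $v_k$. If consecutive players were exactly $1$ apart, the chain would have longitudinal length $Jg(0.1)-p(v_k)$. The length available between $1+\xi_k(x)$ and $\tau_{3J}$ is $Jg(0.1)-\xi_k(x)$, which is strictly larger by (14). Spread the surplus evenly over the $3J+1$ contacts.

Every longitudinal coordinate is then within $O(J\eta)$ of its nominal value, so every player is in a station if $\eta$ is small enough. Any remaining players take the extra stations. The placement is collision-free, and its values of $f$ sum to $0$. We show next that no collision-free placement has positive value, which proves (L1).

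**The value of a regular placement.** Let $x$ be the explorer's position and $x'$ its foot. In chain $k$, let $m_k$ and $m_k'$ be the strings of lanes containing the feet in the first and second stations of the bends. Put

$$\bar p_k=\tfrac12\big(p(m_k)+p(m_k')\big),\qquad P_k=\tfrac12\sum_j\big(u_{j,m_{k,j}}-u_{j,m'_{k,j}}\big)^2 .$$

Consider two consecutive players at distances $r'$ and $r''$ from their feet. The feet are at least $1-r'-r''\ge0.96$ apart, and their offset $y$ orthogonal to $e_k$ is at most $\frac14$. So their longitudinal distance is at least $\sqrt{1-y^2}-2(r'+r'')$. Sum these inequalities along chain $k$ and use (13). This gives $\xi_k(x')\le\bar p_k-P_k+4r$, and therefore

$$\xi_k(x)-6r\le\bar p_k-P_k . \tag{15}$$

The value of the placement is $\sum_k[G(\xi_k(x'))-\bar p_k]-\Lambda r$. Since $G(\xi_k(x'))\le G(\xi_k(x)-6r)+16r$,

$$
\tilde\mu(z)\le\sum_{k=1}^d\big[G(\xi_k(x)-6r)-\bar p_k\big]-12r . \tag{16}
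$$

If $m_k=m_k'$, then $\bar p_k\in\sigma\mathbb Z$, and the $k$-th bracket is at most $0$ by (15). If $m_k\ne m_k'$, then $P_k\ge\eta^2/(8Q^2)$, and the bracket is at most

$$\frac\sigma2-\frac{\eta^2}{8Q^2}\le-\frac{\eta^2}{16Q^2}=:-\tilde\kappa .$$

The last inequality holds for large $Q$ because $J\ge3$. So the optimal value is $0$.

**Decoders and (L4).** For each bend, $\chi_i$ reads the digit from the first player other than $i$ whose foot lies in one of the bend's two stations. It reads $0$ if there is no such player.

Call a regular placement *matched* if $m_k=m_k'$ for all $k$. Removing one player leaves at least one player in each bend, so a matched placement selects $(m_1,\dots,m_d)$. Every other collision-free placement has gap at least $\tilde\kappa$. This proves (L4).

**(L3).** Suppose $z$ is collision-free, has a coordinate $x\in B_v$, and does not select $v$. If $z$ is not matched, its gap is at least $\tilde\kappa\ge\sigma/2$. If it is matched, the player at $x$ is the explorer, and $m_k\ne v_k$ for some $k$. There are two cases.

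- If $p(v_k)<p(m_k)$, then by (14) the $k$-th bracket of (16) is at most $p(v_k)-p(m_k)\le-\sigma$.
- If $p(v_k)>p(m_k)$, then (14) and (15) give $6r\ge\sigma/2$, so the last term of (16) is at most $-\sigma$.

In all cases the gap is at least $\sigma/2$.

### D.3 The line (part (b))

Put $h=1/50$ and $\sigma=h/Q$. The stations are:

- the explorer's station $S_*=[-h,h]$, with $f=G$;
- a partner's station $\{1+m\sigma:0\le m<Q\}$, with $f(1+m\sigma)=-m\sigma$;
- $N-2$ single points $3,5,\dots$, with $f=0$.

Let $B_m$ have centre $m\sigma-\sigma/4$ and radius $\sigma/10$. Then (L2) holds. An explorer in $B_m$ and a partner at $1+m\sigma$, with the others on the single points, form a collision-free placement whose values of $f$ sum to $0$.

Consider a regular placement with the explorer at $x$ and the partner's foot at $1+m\sigma$. The absence of a collision gives $x<m\sigma+r$. Since $\Lambda\ge6$,

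$$\tilde\mu(z)\le G(x-r)-m\sigma-2r\le0 .$$

This proves (L1).

Let $I_m=(m\sigma-\frac34\sigma,\ m\sigma+\frac14\sigma]$, which contains $B_m$. If $x$ lies to the left of $I_m$, then $G(x-r)\le m\sigma-\sigma/2$. If $x$ lies to the right of $I_m$, then $r>\sigma/4$. So every collision-free placement with gap below $\sigma/2$ is regular and has $x\in I_m$.

The decoder reads $m$ from the partner's foot if the partner is among the players it sees. Otherwise it reads the index of the interval containing the explorer, and it outputs $0$ if both attempts fail. Every collision-free placement with gap below $\sigma/2$ then selects its $m$ and meets no ball other than $B_m$. This proves (L3) and (L4), with $\tilde\kappa=\sigma/2$.

### D.4 Rescaling

Scale space by $\rho$ and move the origin to the centre of $\mathcal X$. All stations lie in $\mathcal X$ when $\rho\le\rho_0$. Let $\mu_0$ be $\frac12$ plus a small constant multiple of the rescaled $\tilde\mu$, so that the range and Lipschitz conditions of Definition 6.1 hold.

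Given a small $s$, take the largest $Q$ with $\rho\sigma/10\ge s$, and shrink the balls to radius $s$. Then $\sigma\asymp s$, so (L3) holds with a constant $\lambda$. In part (a), $M+1=Q^{Jd}\asymp s^{-d}$ and $\kappa\asymp Q^{-2}\asymp s^{2/J}$. In part (b), $M+1=Q\asymp1/s$ and $\kappa\asymp s$.

### D.5 The antipodal geometry (part (c))

Take $\mu_0\equiv\frac12$ and $M+1\asymp s^{-d}$ disjoint balls in $(0,\frac12)^d$. Each decoder outputs $v$ if the other player is in $B_v$ or in $B_v+(\frac12,\dots,\frac12)$, and outputs $0$ otherwise. Properties (L1) and (L2) are immediate. A collision-free placement that meets $B_v$ selects $v$, and one that meets no ball selects $0$. So (L3) and (L4) hold vacuously, with $\kappa=\infty$. $\square$

## Appendix E: Proofs of Theorem 8.1 and Corollary 8.2

**Parts (a) and (c).** Take $\varepsilon$ and $s$ from (2). Then $s\le T^{-(d+2)/D}$, so Propositions 6.2 and 7.1 apply for large $T$. We have $M\bar n\asymp\varepsilon^{-(d+2)}$. By (3), $\bar n=s^{-(d+2)}/b$, so $M/(b\bar n)\asymp s^2$.

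In case (c), the third term of $\bar w$ is infinite. In case (a),

$$
\frac{\kappa\min\{\kappa,s\}}{\bar n}\asymp s^{d+3+2/J}\,b=s^4\cdot b\,s^{d-\alpha}.
$$

By (2), the inequality $b\,s^{d-\alpha}\ge1$ is equivalent to

$$b^{(d+2)^2+\alpha(d+3)}\ge T^{(d+2)(d-\alpha)},$$

that is, to $b\ge T^{\gamma_J}$. In both cases, therefore, $\bar w\ge cs/\sqrt\ell$. Proposition 6.2 and (3) give regret at least

$$c\min\{T\varepsilon,\ s\varepsilon^{-(d+2)}/\sqrt\ell\}=c\,\Phi(b)/\sqrt\ell .$$

**Part (b).** Put $A=T^{1/3}/b$ and

$$\varepsilon=T^{-1/3}A^{1/31},\qquad w_0=T^{-1/3}A^{4/31},\qquad s=T^{-1/3}A^{13/31}.$$

Then $T^{-1/3}\le\varepsilon\le w_0\le s\le T^{-6/31}$. With $M\asymp1/s$, $\kappa\asymp s$ and $\bar n=s\varepsilon^{-3}$, substitution gives

$$\frac M{b\bar n}\asymp w_0^2,\qquad \frac{\kappa\min\{\kappa,s\}}{\bar n}\asymp w_0^4,\qquad M\bar nw_0\asymp T\varepsilon .$$

So $\bar w\ge cw_0/\sqrt\ell$, and Proposition 6.2 gives regret at least $cT\varepsilon/\sqrt\ell$. $\square$

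**Corollary 8.2.** Theorem 5.1 with $b=b_*$ gives the upper bound. For the lower bound, let a protocol have cost $B\le b_*$. If $d\ge2$, apply Theorem 8.1(a) with $J=3$ and $b=\max\{B,T^{\gamma_3}\}$. If $d=1$, apply Theorem 8.1(b) with $b=\max\{B,1\}$. In either case the regret is at least

$$c\,T^{\frac{d+1}{d+2}}(b_*/b)^{c'}/\sqrt\ell$$

for a constant $c'>0$.

Regret $\tilde O(T^{(d+1)/(d+2)})$ therefore requires $b=\tilde\Omega(b_*)$. Both $1$ and $T^{\gamma_3}$ are polynomially smaller than $b_*$, so $B=\tilde\Omega(b_*)$. If instead $B=O(b_*T^{-\zeta})$, then $b_*/b$ is at least a positive power of $T$, which gives the second claim. $\square$
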